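# Finding Planted Bicliques in Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the detection of planted bicliques when nothing is assumed about the background. An adversary chooses a bipartite graph with $N$ vertices on each side, and a biclique is then planted on a uniformly random $\rho$-fraction of each side. We give a polynomial-time algorithm that finds a biclique with $(\rho/\log N)^{O(1)}N$ vertices on each side. The same result holds for cliques planted in arbitrary graphs, a model proposed by Feige.

For constant $\rho$ the output has size $N/\mathrm{polylog}\,N$. The best previous guarantees valid for all graphs were $2^{\Omega(\sqrt{\log N})}$ for bicliques and $N^{\Omega(\rho)}$ for cliques. For $\rho=N^{-\eta}$ the output has size $N^{1-O(\eta)}$, whereas in the worst case it is NP-hard to find a clique of size $N^{\eta}$. Under the planted clique conjecture, a polynomial loss in $\rho$ is unavoidable.

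## 1 Introduction

This paper asks how large a biclique we can find after one has been planted in a graph about which we know nothing. Ramon, Miettinen, and Vreeken [21] showed that a planted rank-1 matrix over $GF[q]$ can be identified against Erdős-Rényi and Barabási-Albert noise, and asked about more realistic backgrounds. Real graphs have hubs, geometry, and overlapping communities at many scales, and any of these can imitate a planted structure. Rather than analyse one more model, we let the background be arbitrary and keep only the location of the biclique random.

This generality forces two changes to the problem. First, we plant by inserting edges, since adding anything to a uniformly random matrix over $GF[q]$ leaves it uniformly random. In matrix terms, a random block is overwritten by a constant. Second, we ask for a large biclique and not for the planted one, which the background may already contain.

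For cliques, Feige [10] proposed this model and asked what can be achieved in it efficiently. The known positive result for cliques needs an upper bound on the degrees, and Agrimonti, Bressan, and d'Orsi [1] leave open whether such an assumption is necessary. We show that no assumption is needed to get within a factor polynomial in $\rho^{-1}\log N$ of the planted size, for bicliques and for cliques. A random location is thus enough to remove the worst-case hardness of approximating cliques within polynomial factors.

The obstacle is that the background can support solutions of a semidefinite relaxation that have nothing to do with any real biclique. Our main observation is that such solutions can be cut off. A solution explained by the background alone has a short description, and a random set is uncorrelated with everything that has a short description. From each such solution we therefore obtain an inequality that it violates and the planted set satisfies. After polynomially many steps we reach a solution that depends on the planted set, and that solution can be rounded.

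## 2 Related Work

In the worst case, it is NP-hard to find a clique of size $N^{\eta}$ in a graph that has one of size $N^{1-\eta}$, for every fixed $\eta>0$ [14, 23]. When a clique of size $\rho N$ exists for a constant $\rho<1/2$, known algorithms find one of size $N^{\Omega(\rho)}$ [2]. In Erdős-Rényi graphs, planted cliques of size $\Omega(\sqrt N)$ can be found [3], and the planted clique conjecture asserts that those of size $N^{1/2-\eta}$ cannot be detected in polynomial time. Ames and Vavasis [4] recover bicliques under random noise and under limited adversarial noise.

Several models lie between these extremes. In the model of Feige and Kilian [12], the edges leaving the clique are generated at random. Błasiok et al. [8] solve a version of it down to size $\tilde O(\sqrt N)$. Feige and Grinberg [11] take a random background and an adversarial location. David and Feige [9] plant random colorings in adversarial expanders.

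The closest work is that of Agrimonti et al. [1], who study the same model as we do. For bicliques they obtain size $(\rho/48)\,2^{\sqrt{\rho\log_2(n)/2}}$ in every $n$-vertex graph. For cliques they obtain size $(N/5)(\rho/3)^{(4/\rho)\log_2(2/p)}$ when the maximum degree is $(1-p)N$. If both $p$ and $\rho$ are constants, this is linear in $N$, and hence better than our bound by a polylogarithmic factor. It becomes trivial when $\rho\le 1/\log N$, or when $p\le N^{-\rho}$.

We borrow several tools. Union bounds over low-dimensional sketches of semidefinite solutions were used for semi-random partitioning by Makarychev, Makarychev, and Vijayaraghavan [20], where the randomness lies in the edges. Describing neighborhood averages by a sample goes back to Arora, Karger, and Karpinski [5]. Our partition combines expander decompositions [16], capped multiplicative weights [6], and region growing [18], in the spirit of the cut-matching game [17]. Our relaxation extends that of Lovász [19]. The rounding uses a random contraction of a moment tensor, as is common in independent component analysis [13].

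## 3 Identifying Bicliques in Arbitrary Graphs

We first state the result and fix notation. We then develop the probabilistic tools, partition the graph, and analyse the relaxation.

### 3.1 The Model and the Strategy

**Definition 1.** *To plant a biclique of size $k$ in a bipartite graph with $N$ rows and $N$ columns, choose $k$ rows and $k$ columns uniformly at random and insert all missing edges between them. To plant a clique of size $k$ in an $N$-vertex graph, do the same within a uniformly random set of $k$ vertices.*

**Theorem 1.** *There are an absolute constant $c_0$ and a randomized polynomial-time algorithm with the following property. Let $\rho=k/N\le 1/2-1/\log N$, and plant a biclique of size $k$ in any bipartite graph. Given the resulting graph and $k$, with probability $1-O(N^{-8})$ the algorithm returns a biclique with at least*
$$\left\lfloor (\rho/\log N)^{c_0}N\right\rfloor$$
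*vertices on each side. If a clique of size $k$ is planted in any graph, it returns a clique of at least this size, with the same probability.*

For cliques, larger values of $\rho$ need no randomness, as the vertex cover approximation of [7] then gives size $\Omega(N/\log N)$.

We work in the complement. Let $H$ be the complement of the background graph, taken in the bipartite sense for bicliques. Let $V$ be its vertex set and $n=|V|$. Let $S\subseteq V$ be the planted set and $s$ its indicator vector. We observe the graph $G$ obtained from $H$ by deleting all edges inside $S$. We seek a large independent set of $G$, which for bicliques must be large on both sides. We write $\Gamma_H(a),\Gamma_G(a)$ for neighborhoods and $d_H(a),d_G(a)$ for degrees.

Logarithms are natural and $n$ is large. Our parameters are
$$\gamma=(\rho/\log n)^8,\quad \alpha=\gamma^{c_1},\quad \varepsilon=\alpha^5,\quad \zeta=\varepsilon^{c_2},\quad r=\lceil\zeta^{-5}\rceil,\quad \Lambda=r^6,$$
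together with $R=\lceil\varepsilon^{-2}\log n\rceil$, $\beta=\varepsilon R$, and $\tau=\lceil\log_2 n\rceil+1$. Here $c_1$ and $c_2$ are sufficiently large absolute constants. We may assume $\Lambda\le\sqrt n$, since otherwise Theorem 1 is trivial for large $c_0$.

We call a quantity *negligible* if it is at most $\zeta^{c}\varepsilon^{-1/c}$ for some absolute constant $c>0$ that does not depend on $c_1,c_2$. A negligible quantity stays negligible when we take its square root, or multiply it by a fixed power of $1/\varepsilon$, and hence of $1/\rho$, $\log n$, $R$, $\beta$, or $\tau$. Only boundedly many constants $c$ occur, and we choose $c_2$ so that every negligible quantity is at most $\varepsilon$.

Call a vertex *low* if $d_G(a)<10\Lambda$, and *high* otherwise. Throughout this section we assume that
$$G\text{ has fewer than }\zeta n\text{ low vertices and a matching with at least }n/4\text{ edges.}\tag{1}$$
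The remaining cases are easy, and we treat them in Section 4.

The strategy is as follows. Our relaxation assigns a vector $v_a$ to each vertex. We show that every solution is close to one of the form $v_a=v_a^0+s_a\delta_a$, where $v^0$ and $\delta$ have short descriptions. We partition the graph so that few edges join different parts and $\delta$ is nearly constant on each part. We then find a solution in which $\delta$ is not small, and use it to read off $S$ in many parts.

### 3.2 Smooth Fields

**Definition 2.** *A field $y$ assigns to each vertex a vector of length at most $1/\varepsilon$ in some Euclidean space. Let $(My)_a$ be the average of $y$ over $\Gamma_H(a)$ if $d_H(a)\ge\Lambda$, and zero otherwise. A field of the form $My$ is smooth. A measure $\nu$ on $V$ is admissible if $\sum_a\nu_a\le n$ and $\nu_a\le\max(1,d_H(a)/\Lambda)$ for all $a$. We put*
$$\|y\|_*=\max_{\nu\text{ admissible}}\ \frac1n\sum_a\nu_a\|y_a\| ,$$
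*and write $y\approx y'$ if $\|y-y'\|_*$ is negligible.*

Products and inner products of fields are taken vertex by vertex. The norm $\|\cdot\|_*$ dominates the plain average, but gives more weight to hubs. It satisfies $\|My\|_*\le\|y\|_*$. We will repeatedly use the following fact. If a measure on the ordered edges of $H$ has mass at most $n$, and at most $1/\Lambda$ on each edge, then both of its marginals are admissible.

For $\zeta\Lambda\le D\le n$, a *description at scale $D$* is a list of at most $2rn/D$ vertices, each with a record of $r$ bits. There are at most $\exp(r^3n/D)$ of them. A *test* is a vector or matrix computed from $H$ and a description, by a rule that does not depend on $S$. The proofs below use polynomially many rules and scales, all of which can be fixed before $S$ is drawn. The description given to a rule may depend on $S$ in any way.

**Lemma 1.** *With probability $1-O(n^{-8})$ the following hold.*

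*(a) $|(Ms)_a-\rho|\le\zeta$ whenever $d_H(a)\ge\Lambda$.*

*(b) Every vector test $\psi$ at scale $D$ satisfies $|\sum_a(s_a-\rho)\psi_a|\le r^2\sqrt{n/D}\,\|\psi\|_2$.*

*(c) Let $\Psi$ be a matrix test at scale $\Lambda$ with absolute row and column sums at most 1. Then $\sum_{a,b}\Psi_{ab}s_as_b$ and $\sum_{a,b}\Psi_{ab}(s_a-\rho)(s_b-\rho)$ are within $\zeta n$ of their expectations for fixed $\Psi$ and independent $s_a\sim\mathrm{Bernoulli}(\rho)$.*

*Proof.* Suppose first that the $s_a$ are independent. Part (a) is Hoeffding's inequality. By the same inequality, a fixed test violates (b) with probability at most $2\exp(-2r^4n/D)$. In (c), changing one $s_a$ changes either sum by $O(1)$. By McDiarmid's inequality, a fixed test therefore fails with probability $\exp(-\Omega(\zeta^2n))$. A union bound over rules, scales, and descriptions gives total failure probability at most $n^{-10}$. Conditioning on the exact size of $S$ on each side multiplies this by at most $(N+1)^2$. □

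This is the only place where we use the randomness of $S$, and from now on we assume (a)–(c). By (a), low vertices have $d_H(a)\le30\Lambda$. By (1), the values of a field on the low vertices therefore do not affect the relation $\approx$.

**Lemma 2.** *Given a bounded number of fields and a scale $D$, there is a description from which one can compute, with negligible error, all inner products among the values of the smooth fields at vertices with $d_H\ge D$ and the values of all the fields at listed vertices. Listing each vertex independently with probability $r/D$ gives such a description with probability $1-o(1)$.*

*Proof.* For each smooth field $My$, add $y$ to the collection. By the Johnson-Lindenstrauss lemma [15], a linear map into dimension $O(\zeta^{-2}\log n)$ preserves all inner products among the $O(n)$ values to within $\zeta/\varepsilon^2$. At each listed vertex, record the images of its values with $O(\log n)$ bits per coordinate. If $d_H(a)\ge\max(D,\Lambda)$, estimate the image of $(My)_a$ by averaging the records of $y$ over the listed neighbors of $a$. There are at least $r$ of these in expectation. By Chernoff bounds, with probability $1-o(1)$ all estimates have error $O(\zeta/\varepsilon)$ and at most $2rn/D$ vertices are listed. □

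Smooth fields vanish where $d_H<\Lambda$. A description at scale $\Lambda$ thus gives *all* of their inner products.

For a field $u$ and a number $\theta$, define the weights
$$F^u_\theta(a,b)=\min\{1,\exp(\theta-\beta\langle u_a,u_b\rangle)\}.$$
Let $\Theta$ be the set of integers $\theta$ with $|\theta|\le\beta+1$. The next lemma says that $S$ is a fair sample of the neighbors selected by such weights, provided that $u$ is smooth.

**Lemma 3.** *Let $u,z,z'$ be smooth.*

*(a) Let $\theta\in\Theta$, and let $f(a,b)=h_aF^u_\theta(a,b)$ on the ordered edges of $H$, where $0\le h_a\le1/\Lambda$ and $\sum_{a,b} f(a,b)\le n$. Then*
$$\frac1n\sum_a\Big\|\sum_bf(a,b)(s_b-\rho)z_b\Big\|$$
*is negligible. In particular, $M((s-\rho)z)\approx0$.*

*(b) If $s\langle z,z'\rangle\approx0$ or $(1-s)\langle z,z'\rangle\approx0$, then $\langle z,z'\rangle\approx0$.*

*Proof.* (a) For suitable unit vectors $g_a$, the sum of norms equals $\sum_b(s_b-\rho)\psi_b$, where $\psi_b=\sum_af(a,b)\langle g_a,z_b\rangle$. Put $\nu_b=\sum_af(a,b)$. Then $\nu_b\le d_H(b)/\Lambda$ and $|\psi_b|\le\nu_b/\varepsilon$.

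We split $\psi$ according to the size of $\nu_b$. Let $\chi(x)=\max(0,1-|\log_2x-1|)$ for $x>0$ and $\chi(0)=0$. This function is Lipschitz and supported on $[1,4]$. Let $m$ range over $\zeta,2\zeta,4\zeta,\dots$ up to $n/\Lambda$. Then $\sum_m\chi(\nu_b/m)=1$ when $\nu_b\ge2\zeta$, and the other vertices contribute at most $2\zeta n/\varepsilon$ in total. It suffices to bound $\sum_b(s_b-\rho)\chi(\nu_b/m)\psi_b$ for one $m$. Only vertices with $d_H(b)\ge D:=m\Lambda$ appear in this sum.

Apply Lemma 2 at scale $D$ to $u,z,g$, and also record $h_a$ at each listed vertex, with $O(\log n)$ bits. Estimate $\nu_b$ and $\psi_b$ by summing over the listed $a$ and multiplying by $D/r$. The terms of these sums are at most $m/r$ and $m/(r\varepsilon)$ in absolute value. By Bernstein's inequality and Lemma 2, some description gives estimates $\hat\nu_b,\hat\psi_b$ with error at most $\eta(\nu_b+m)$ for all $b$ with $d_H(b)\ge D$, where $\eta$ is negligible.

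Consider the test that equals $\chi(\hat\nu_b/m)\hat\psi_b$ at these vertices and zero elsewhere. It vanishes unless $m/2\le\nu_b\le5m$, and it differs from $\chi(\nu_b/m)\psi_b$ by $O(\eta\nu_b/\varepsilon)$. Its norm is $O(\sqrt{mn}/\varepsilon)$. By Lemma 1(b), its inner product with $s-\rho$ is $O(r^2n/(\varepsilon\sqrt\Lambda))$, which is a negligible multiple of $n$.

For the last claim of (a), take $u=0$ and $\theta=0$. Given an admissible measure $\nu'$, take $h_a=\nu'_a/d_H(a)$ if $d_H(a)\ge\Lambda$ and $h_a=0$ otherwise.

(b) Let $y=|\langle z,z'\rangle|$. It suffices to treat one of the $O(\log n)$ classes $D\le d_H(a)<2D$, where $D=2^j\Lambda$. Put $m=\lceil\Lambda n/D\rceil$. For a nonnegative function on this class, $\|\cdot\|_*$ is within a constant factor of the sum of its $m$ largest values divided by $m$. Let $\hat y$ be the estimate of $y$ from Lemma 2, and let the test $\psi$ keep the $m$ largest values of $\hat y$ in the class. Lemma 1(b) shows that $\frac1m|\sum_a(s_a-\rho)\psi_a|$ is negligible. By hypothesis, one of $\frac1m\sum_as_a\psi_a$ and $\frac1m\sum_a(1-s_a)\psi_a$ is negligible. Hence so is $\frac1m\sum_a\psi_a$. □

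The algorithm cannot apply $M$, because it does not know $H$. Instead it uses the walk $P$ that moves from a high vertex to a uniformly random $G$-neighbor, and stays put at a low vertex. By Lemma 1(a), every field $y$ satisfies
$$Py\approx My-\frac{s}{1-\rho}\,M((s-\rho)y).\tag{2}$$
Indeed, at a high vertex outside $S$ we have $Py=My$. At a high vertex in $S$, the right side equals $M((1-s)y)/(1-\rho)$.

**Lemma 4.** *If $\|y_a\|\le1$ for all $a$, then $P^\tau y\approx MP^{\tau-1}y$.*

*Proof.* Let $y_j=P^jy$ and $w_j=-M((s-\rho)y_j)/(1-\rho)$. By (2) we have $y_{j+1}\approx My_j+sw_j$. Using $(s-\rho)s=(1-\rho)s$ and Lemma 3(a),
$$w_{j+1}\approx-\frac{M((s-\rho)My_j)}{1-\rho}-M(sw_j)\approx-\rho Mw_j .$$
So $\|w_{j+1}\|_*\le\|w_j\|_*/2$ up to a negligible term that does not depend on $j$. As $\|w_0\|_*\le2$, we get $w_{\tau-1}\approx0$. □

In other words, a short walk turns any field into a nearly smooth one, however it depended on $S$. This lets us choose weights adaptively without accumulating a bias towards or against $S$.

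### 3.3 Partitioning the Graph

We use a standard form of expander decomposition [16].

**Lemma 5.** *Let $K$ be a symmetric probability distribution on $V\times V$ with marginal $\pi$. In polynomial time one can partition $V$ into classes so that a pair drawn from $K$ is separated with probability at most $\varepsilon$, and every field $y$ satisfies*
$$\mathbb E_{a\sim\pi}\|y_a-\bar y_{\ell(a)}\|^2\le\varepsilon^{-3}\,\mathbb E_{(a,b)\sim K}\|y_a-y_b\|^2 .$$
*Here $\ell(a)$ is the class of $a$, and $\bar y_\ell$ is the $\pi$-average of $y$ over class $\ell$.*

*Proof.* Let $\phi=\varepsilon/(2\log_2n)$, and make the vertices with $\pi(a)=0$ singletons. Suppose the inequality fails within some class with the constant $2/\phi^2\le\varepsilon^{-3}$. Cheeger's inequality, with the weight leaving the class turned into loops, then finds a cut of the class whose weight is at most $\phi$ times the $\pi$-measure of its smaller side. Split the class and repeat. Vertex $a$ is on the smaller side at most $\log_2(1/\pi(a))$ times. So the separation probability is at most $2\phi\sum_a\pi(a)\log_2(1/\pi(a))\le\varepsilon$. □

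For $t=1,\dots,R$ we now construct a partition $\mathcal P_t$. Once it is known, we let $u_{t,a}$ be the probability vector of the class in which a $\tau$-step walk from $a$ ends, and we put $\mathrm{sep}_t(a,b)=1-\langle u_{t,a},u_{t,b}\rangle$. Round $t$ has three steps.

1. Let $U_t$ be the concatenation of the fields $u_1,\dots,u_{t-1}$, divided by $\sqrt R$.
2. For each high vertex $a$, choose a real $\theta(a)\in[-\log n,\beta]$ so that $p_t(a,b)=F^{U_t}_{\theta(a)}(a,b)/\Lambda$ sums to one over $b\in\Gamma_G(a)$.
3. Draw a uniformly random high vertex $a$, then $b\sim p_t(a,\cdot)$, and then the endpoints $a',b'$ of independent $\tau$-step walks from $a$ and $b$. Let $K_t$ be the symmetrized law of $(a',b')$. Obtain $\mathcal P_t$ from $K_t$ by Lemma 5.

Let $\operatorname{dist}(a,b)$ be the average over $t$ of the total variation distance between $u_{t,a}$ and $u_{t,b}$. Since $\mathrm{sep}_t(a,b)$ is the probability that independent samples from these two distributions differ, we have $\operatorname{dist}(a,b)\le\frac1R\sum_t\mathrm{sep}_t(a,b)$.

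**Lemma 6.** *In polynomial time one can find disjoint sets of high vertices, called parts, with the following properties.*

*(a) The parts cover all but $2\alpha n$ vertices, and each has diameter at most $\alpha$ under $\operatorname{dist}$.*

*(b) Each vertex in a part has fewer than $\Lambda$ neighbors in $G$ that lie in other parts.*

*(c) Some description at scale $\Lambda$ determines a partition of $V$ into at most $\zeta n$ classes whose restriction to the covered vertices gives the parts.*

*Proof.* The distribution $p_t(a,\cdot)$ maximizes $\varepsilon\sum_{j<t}\mathbb E_{b\sim p}\,\mathrm{sep}_j(a,b)+\mathrm{Ent}(p)$ among the distributions $p$ on $\Gamma_G(a)$ with entries at most $1/\Lambda$. Here $\mathrm{Ent}$ is the Shannon entropy. This is the follow-the-regularized-leader rule. For gains in $[0,1]$, its regret against any fixed feasible $p$ is at most $\varepsilon^{-1}\log n+\varepsilon R\le2\varepsilon R$ [22].

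By Lemma 5, the mean of $\mathbb E_{b\sim p_t(a,\cdot)}\mathrm{sep}_t(a,b)$ over the high vertices $a$ is at most $\varepsilon$. Hence the average distance from $a$ to its $\Lambda$ farthest $G$-neighbors has mean at most $3\varepsilon$. Discard the low vertices, and those with at least $\Lambda$ neighbors in $G$ at distance more than $\sqrt\varepsilon$. This discards at most $(\zeta+3\sqrt\varepsilon)n\le\alpha n$ vertices.

Among the remaining vertices, grow a ball in steps of $5\sqrt\varepsilon$ until the next shell has at most $\alpha$ times the size of the ball. Make the ball a part, discard the shell, and repeat. The diameter of a part is $O(\sqrt\varepsilon\,\alpha^{-1}\log n)\le\alpha$, and distinct parts are more than $5\sqrt\varepsilon$ apart. This gives (a) and (b).

For (c), label each $b\notin S$ with the unique part within distance $\sqrt\varepsilon$ of it, if there is one. By Lemma 1(a), a covered vertex $a$ has at least $4\Lambda$ neighbors outside $S$. Fewer than $\Lambda$ of them fail to carry the label of its part. List each vertex with probability $r/\Lambda$ and record its label. Put each vertex in the class of the most frequent label among its listed $H$-neighbors, with one extra class for vertices that see no label. By Chernoff bounds, some list makes this correct for all covered vertices. □

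Fix $t$ and $\theta\in\Theta$. By Lemma 4, $U_t\approx\tilde U$ for a smooth field $\tilde U$ whose values have length at most 1. Write $F=F_\theta^{U_t}$ and $\tilde F=F_\theta^{\tilde U}$, and put
$$W_a=\sum_{b\in\Gamma_G(a)}F(a,b),\qquad\tilde W_a=\sum_{b\in\Gamma_H(a)}\tilde F(a,b).$$
Let $(Qy)_a$ be the $F$-weighted average of $y$ over $\Gamma_G(a)$, and $(\tilde Qy)_a$ the $\tilde F$-weighted average over $\Gamma_H(a)$. The algorithm can compute $W$ and $Q$, while $\tilde W$ and $\tilde Q$ have short descriptions.

**Lemma 7.** *Let $y\approx z+sz'$, where $z$ and $z'$ are smooth or constant. Outside a negligible fraction of $V$, every $a$ with $\max(W_a,\tilde W_a)\ge\Lambda/20$ has negligible*
$$\frac1{\tilde W_a}\sum_{b\in\Gamma_H(a)}|F-\tilde F|(a,b),\qquad\Big|\frac{W_a}{\tilde W_a}-(1-\rho s_a)\Big|,\qquad\big\|(Qy)_a-(\tilde Qz)_a-\rho(1-s_a)(\tilde Qz')_a\big\| .$$

*Proof.* A constant field $z$ satisfies $z\approx Mz$, so we may treat it as smooth. Let $m_a=\Lambda+\sum_{b\in\Gamma_H(a)}(F+\tilde F)(a,b)$. The edge measure $(F+\tilde F)(a,b)/m_a$ has admissible marginals, and
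$$|F-\tilde F|(a,b)\le\beta\,(F+\tilde F)(a,b)\,\big(\|U_{t,a}-\tilde U_a\|+\|U_{t,b}-\tilde U_b\|\big).$$
Hence $m_a^{-1}\sum_b|F-\tilde F|(a,b)$ is negligible on average over $a$. Up to errors that are negligible on average,
$$\begin{aligned}
\frac1{m_a}\sum_{b\in\Gamma_G(a)}F(a,b)y_b&=\frac1{m_a}\sum_{b\in\Gamma_H(a)}\tilde F(a,b)\big(z_b-s_as_bz_b+(1-s_a)s_bz'_b\big)\\
&=\frac{\tilde W_a}{m_a}(1-\rho s_a)\big((\tilde Qz)_a+\rho(1-s_a)(\tilde Qz')_a\big).
\end{aligned}$$
The second step is Lemma 3(a) with $h_a=1/m_a$. The case $y=1$ gives $W_a/m_a=(1-\rho s_a)\tilde W_a/m_a$ in the same sense. By Markov's inequality, all these errors are negligible outside a negligible fraction of $V$. There the hypothesis on $a$ gives $m_a=O(\tilde W_a)$, and the claims follow by division. □

### 3.4 Vector Solutions

**Definition 3.** *A vector solution consists of a unit vector $e$ and vectors $v_a$, $a\in V$, such that*

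- *$\|v_a\|^2=\langle v_a,e\rangle$ for all $a$, and $\langle v_a,v_b\rangle=0$ for every edge $ab$ of $G$;*
- *$\|(Pv)_a-\rho(e-v_a)\|\le\zeta$ for every high vertex $a$;*
- *for every $t\le R$ and $\theta\in\Theta$,*
$$\sum_{a:\,W_a\ge\Lambda/20}\|(Qv)_a-\rho(e-v_a)\|^2\le\xi n .\tag{3}$$

Here $\xi$ is a negligible number, chosen large enough that the *planted solution* $v_a=s_ae$ satisfies (3). Such a number exists by Lemma 7 with $y=s$, $z=0$, $z'=1$. The planted solution satisfies the other constraints too, because $S$ is independent in $G$ and Lemma 1(a) holds.

All constraints are linear in the Gram matrix, and they imply $\|v_a\|\le1$. For any vector solution we define two smooth fields, with values of length at most $2/\rho$ and $1/\rho$ respectively:
$$v^0=M(e-v/\rho),\qquad\delta=\frac{M((s-\rho)v)}{\rho(1-\rho)} .$$
One can think of $v^0_a$ as the vector that $a$ would have outside $S$, and of $\delta_a$ as its displacement when it joins $S$.

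**Lemma 8.** *Every vector solution satisfies*
$$v\approx v^0+s\delta,\qquad M\delta\approx\delta,\qquad\langle v^0,\delta\rangle\approx0,\qquad\|\delta\|^2\approx\langle\delta,e\rangle .$$

*Proof.* The first relation follows from $v\approx e-Pv/\rho$ and (2). Substituting it into the definition of $\delta$ and using Lemma 3(a) gives $\delta\approx M(s\delta)/\rho\approx M\delta$.

If $a\notin S$, then every $H$-neighbor of $a$ is a $G$-neighbor, so $\langle v_a,\delta_a\rangle=0$. Hence $(1-s)\langle v^0,\delta\rangle\approx0$, and Lemma 3(b) gives the third relation.

The constraint $\langle v,e-v\rangle=0$ gives $(1-s)\langle v^0,e-v^0\rangle\approx0$ and $s\langle v^0+\delta,e-v^0-\delta\rangle\approx0$. Since $e\approx Me$, Lemma 3(b) removes the factors $1-s$ and $s$. Subtracting and using the third relation gives the fourth. □

**Lemma 9.** *For every vector solution there are vectors $\delta_C$ of length at most $1/\rho$, one for each part $C$, such that $\sum_C\sum_{a\in C}\|\delta_a-\delta_C\|=O(\alpha n/\rho)$.*

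*Proof.* Fix $t$ and $\theta\in\Theta$. We first show that $\tilde Q$ nearly preserves $\delta$. For $i\in\{0,1\}$, let
$$E_i(a)=(\tilde Qv^0)_a+\rho(1-i)(\tilde Q\delta)_a-\rho\big((Me)_a-v^0_a-i\delta_a\big).$$
Let $\psi_i(a)=\chi(\tilde W_a/\Lambda)\|E_i(a)\|^2$, where $\chi$ now equals 0 below $1/8$, equals 1 above $1/4$, and is linear in between.

By Lemma 7, all but a negligible fraction of the vertices have the following property. If $\tilde W_a\ge\Lambda/8$, then $a$ appears in (3), and its residual there is negligibly close to $E_{s_a}(a)$. So $s\psi_1$ and $(1-s)\psi_0$ are negligible on average.

By Lemma 2 applied to $\tilde U$, $v^0$, $\delta$, and $Me$, each $\psi_i$ is negligibly close to a test at scale $\Lambda$ in every coordinate. Lemma 1(b) then shows that $\psi_0$ and $\psi_1$ are both negligible on average. Since $E_0-E_1=\rho(\tilde Q\delta-\delta)$, we conclude that
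$$\frac1n\sum_{a:\,\tilde W_a\ge\Lambda/4}\|(\tilde Q\delta)_a-\delta_a\|\quad\text{is negligible.}\tag{4}$$

Next we pass from averages to single edges. Put $\Delta=\|\delta\|^2-\langle\delta,e\rangle$, so that $\Delta\approx0$. For any random vertex $b$ we have the identity
$$\mathbb E\|\delta_b-\delta_a\|^2=\mathbb E\Delta_b-\Delta_a+\langle\mathbb E\delta_b-\delta_a,\ e-2\delta_a\rangle .\tag{5}$$
By (4) and (5), the average over $a$ of $\mathbb E_{b\sim\tilde Q(a,\cdot)}\|\delta_b-\delta_a\|^2$, restricted to $\tilde W_a\ge\Lambda/4$, is negligible.

If $\theta=\lceil\theta(a)\rceil$, then $p_t(a,b)\le F(a,b)/\Lambda$ and $\Lambda\le W_a\le3\Lambda$. Unless $a$ is exceptional in Lemma 7, it follows that $\Lambda/4\le\tilde W_a\le7\Lambda$, and that $p_t(a,\cdot)\le7\tilde Q(a,\cdot)$ up to negligible mass. Summing over $\theta\in\Theta$, we find that $\mathbb E\|\delta_a-\delta_b\|^2$ is negligible for the pair $(a,b)$ drawn in round $t$.

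Now consider the two walks of round $t$. After any number of steps, $n$ times the law of either walk is at most $2d_G(x)/\Lambda$ at each high vertex $x$. This holds at the start and is preserved by $P$. At a low vertex it grows by at most 20 per step. So it is always $O(\tau)$ times an admissible measure. Moreover, $P\le3M$ entrywise in the rows of high vertices, and the walk does not move at low vertices. By (5) and $M\delta\approx\delta$, each step therefore changes $\delta$ negligibly in mean square.

By the triangle inequality, $\mathbb E\|\delta_a-\delta_{a'}\|^2$ and $\mathbb E\|\delta_{a'}-\delta_{b'}\|^2$ are negligible. The law of $a'$ is at most twice the marginal of $K_t$. Lemma 5 thus gives vectors $\bar\delta_{t,\ell}$ of length at most $1/\rho$, one for each class of $\mathcal P_t$, such that $\mathbb E\|\delta_a-\bar\delta_{t,\ell(a')}\|$ is negligible. Therefore
$$\delta'_a=\frac1R\sum_t\sum_\ell u_{t,a}(\ell)\,\bar\delta_{t,\ell}$$
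is negligibly close to $\delta_a$ on average. Finally, $\|\delta'_a-\delta'_b\|\le(2/\rho)\operatorname{dist}(a,b)$. By Lemma 6(a), we can take $\delta_C=\delta'_a$ for any $a\in C$. □

### 3.5 Excluding the Background

So far nothing prevents $\delta=0$, in which case the solution may reveal nothing about $S$. We now cut off such solutions.

**Lemma 10.** *In polynomial time one can compute a list of vector solutions, at least one of which satisfies $\frac1n\sum_a\|\delta_a\|\ge3\gamma$.*

*Proof.* Let $\mathcal Z$ be the set of probability distributions on ordered pairs of distinct vertices whose two marginals are at most $2/n$ everywhere. The pairs need not be edges, so $\mathcal Z$ does not depend on $S$. Put $\lambda=\rho^2/(8\log n)$. For a matrix $X$, let $Z(X)$ be the unique minimizer over $\mathcal Z$ of
$$\langle Z,X\rangle-\lambda\,\mathrm{Ent}(Z),\qquad\text{where }\langle Z,X\rangle=\sum_{a,b}Z_{ab}X_{ab}.$$
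Let $X$ be the Gram matrix of a vector solution. The uniform distribution on the ordered edges of the matching in (1) lies in $\mathcal Z$ and has inner product zero with $X$. Entropies are at most $2\log n$, so
$$\langle Z(X),X\rangle\le\rho^2/4.\tag{6}$$

Start from any solution $X_1$. Let $X_{i+1}$ be the solution nearest to $X_i$ in Frobenius norm among those with $\langle Z(X_i),X\rangle\ge\rho^2/2$. Stop if there is none, or after $\lceil 65(n+1)^2/\rho^4\rceil$ steps.

By (6) and $\|Z\|_F\le1$, each step has length at least $\rho^2/4$. If the planted solution satisfies the new inequality, then the projection reduces the squared distance to it by at least $\rho^4/16$. That squared distance is at most $4(n+1)^2$ at the start. Hence some iterate $X$ satisfies
$$\langle Z(X),ss^\top\rangle<\rho^2/2.\tag{7}$$

Let $v$ be this iterate. Let $\hat X$ be the estimate of the Gram matrix of $v^0$ given by Lemma 2 at scale $\Lambda$, and write $Z=Z(X)$ and $\hat Z=Z(\hat X)$. Then $(n/2)\hat Z$ is a test with zero diagonal. By Lemma 1(c), $\langle\hat Z,ss^\top\rangle\ge\rho^2-2\zeta$. Together with (7), this gives $\|Z-\hat Z\|_1\ge\rho^2/3$.

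Negative entropy is 1-strongly convex in the $\ell_1$ norm, so the optimality of $Z$ and $\hat Z$ implies
$$\lambda\|Z-\hat Z\|_1^2\le\langle Z-\hat Z,\hat X-X\rangle .$$
Up to a negligible term, $|X_{ab}-\hat X_{ab}|\le(2/\rho)(\|v_a-v^0_a\|+\|v_b-v_b^0\|)$. Using the bound on the marginals, we obtain
$$\frac1n\sum_a\|v_a-v^0_a\|=\Omega(\lambda\rho^5)\ge4\gamma .$$
Since $v-v^0\approx s\delta$, the claim follows. □

### 3.6 Rounding Within a Part

For a vector solution and a part $C$, let $\mathbb E_C$ denote the average over $C$. Call $C$ *good* if $\|\delta_C\|\ge\gamma$ and each of the quantities
$$\mathbb E_C\|v-v^0-s\delta_C\|,\qquad\mathbb E_C|\langle v^0,\delta_C\rangle|,\qquad\big\|\mathbb E_C\,(s-\rho)(v^0)^{\otimes j}\big\|\quad(j=0,1,2)\tag{8}$$
is at most $\sqrt\alpha$. Tensors carry the Frobenius norm.

**Lemma 11.** *If $\frac1n\sum_a\|\delta_a\|\ge3\gamma$, then the good parts contain at least $\rho\gamma n/2$ vertices.*

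*Proof.* We claim that each quantity in (8), multiplied by $|C|$ and summed over the parts, is $O(\alpha n/\rho^2)$. For the first two this follows from Lemmas 8 and 9.

For the others, let $C'$ range over the classes of Lemma 6(c). Then
$$\sum_{C'}|C'|\,\big\|\mathbb E_{C'}(s-\rho)(v^0)^{\otimes j}\big\|^2=\sum_{C'}\frac1{|C'|}\sum_{a,b\in C'}(s_a-\rho)(s_b-\rho)\langle v_a^0,v_b^0\rangle^j .$$
The descriptions in Lemmas 2 and 6(c) can use the same random list. Up to negligible errors and a factor $O(\rho^{-4})$, the matrix of this quadratic form is then a test as in Lemma 1(c). Only its diagonal contributes to the expectation, and it contributes $O(\rho^{-4})$ for each of the at most $\zeta n$ classes. So the sum is a negligible multiple of $n$. By Cauchy-Schwarz, the same holds without the square. Removing the at most $2\alpha n$ uncovered vertices costs $O(\alpha n/\rho^2)$, which proves the claim.

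The parts in which some quantity in (8) exceeds $\sqrt\alpha$ thus contain $O(\sqrt\alpha\,n/\rho^2)\le\rho\gamma n/2$ vertices. On the other hand, Lemmas 6(a) and 9 give $\sum_C|C|\,\|\delta_C\|\ge2\gamma n$. Since $\|\delta_C\|\le1/\rho$, the parts with $\|\delta_C\|\ge\gamma$ contain at least $\rho\gamma n$ vertices. □

**Lemma 12.** *Let $C$ be good, let $\hat v=v-\mathbb E_Cv$, and let $g$ be a standard Gaussian vector. With probability at least $1/2$, the matrix*
$$A_g=\mathbb E_C\big[\langle g,\hat v\rangle\,\hat v\hat v^\top\big]$$
*has a simple eigenvalue with a unit eigenvector $x$ such that, for some $h$, the set $\{a\in C:\langle\hat v_a,x\rangle\ge h\}$ differs from $S\cap C$ in at most $\rho|C|/100$ vertices.*

*Proof.* Here $O^*(\cdot)$ hides powers of $1/\gamma$ that do not depend on $c_1$. Let $x_0=\delta_C/\|\delta_C\|$, and let $y$ be the projection of $v^0-\mathbb E_Cv^0$ onto $x_0^\perp$. By (8),
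$$\mathbb E_C\|\hat v-y-(s-\rho)\delta_C\|=O^*(\sqrt\alpha).\tag{9}$$
We use (9) to expand the third moment of $\hat v$. The mixed terms are $O^*(\sqrt\alpha)$, by (8) and the identities $\mathbb E_Cy=0$ and $(s-\rho)^2=\rho(1-\rho)+(1-2\rho)(s-\rho)$. Hence
$$\mathbb E_C\hat v^{\otimes3}=\mathbb E_Cy^{\otimes3}+\mu x_0^{\otimes3}+O^*(\sqrt\alpha),\qquad\mu=\rho(1-\rho)(1-2\rho)\|\delta_C\|^3\ge\gamma^4 .$$
Contracting with $g$ gives $A_g=B+\mu\langle g,x_0\rangle x_0x_0^\top+E$. The matrix $B$ acts on $x_0^\perp$ and is independent of $\langle g,x_0\rangle$.

The expected squared norm of a Gaussian contraction equals the squared norm of the tensor. So with probability at least $0.9$ we have $\|B\|_F=O^*(1)$ and $\|E\|_F=O^*(\sqrt\alpha)$. A matrix $B$ of this norm has $O^*(1)$ eigenvalues of absolute value at least $\mu/20$. Given such a $B$, with probability at least $0.8$ the number $\mu\langle g,x_0\rangle$ has absolute value at least $\mu/10$ and is at distance at least $1/O^*(1)$ from every eigenvalue of $B$.

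When all this holds, the Davis-Kahan theorem gives a simple eigenvalue of $A_g$ with a unit eigenvector $x$ satisfying $\|x-x_0\|=O^*(\sqrt\alpha)$. By (9),
$$\mathbb E_C\big|\langle\hat v,x\rangle-(s-\rho)\|\delta_C\|\big|=O^*(\sqrt\alpha).$$
The threshold $h=(1/2-\rho)\|\delta_C\|$ therefore misclassifies an $O^*(\sqrt\alpha)$ fraction of $C$. For large $c_1$, this is at most $\rho/100$. □

## 4 Algorithm

Algorithm 1 puts the pieces together. It does not know which vector solution is useful or which parts are good, so it tries them all. As is customary, we describe convex programs and eigenvectors as being computed exactly. Inverse-polynomial accuracy suffices throughout. All parameters are bounded by fixed polynomials in $n$, and hence so is the running time.

---

**Algorithm 1** Finding a biclique or clique

**Require:** the complement graph $G$; the density $\rho$

1. If $G$ has at least $\zeta n$ low vertices, or a greedy maximal matching has fewer than $n/4$ edges, return the solution for the easy cases below.
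2. Compute the fields $U_t$ and the parts of Lemma 6.
3. Compute the list of vector solutions of Lemma 10.
4. For each solution and each part $C$, draw $n$ independent matrices $A_g$. For each vector $x$ in an eigenbasis, taken with either sign, form all sets $I=\{a\in C:\langle\hat v_a,x\rangle\ge h\}$.
5. From each such $I$, delete the endpoints of a maximal matching of $G[I]$. Call the result a *candidate* for $C$.
6. Combine the candidates as described below.

---

*Proof of Theorem 1.* We assume the conclusions of Lemma 1.

*The easy cases.* Suppose a maximal matching has fewer than $n/4$ edges. The unmatched vertices then form an independent set of size at least $n/2$. In the bipartite case this set has at least $N/2$ vertices on each side.

Suppose instead that there are at least $\zeta n$ low vertices. A greedy choice among them gives an independent set of size at least $\zeta n/(10\Lambda)$. In the bipartite case, take $\lfloor\zeta n/(40\Lambda)\rfloor$ low vertices from one side. They have at least $N/2$ common non-neighbors on the other side.

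In all other cases (1) holds. By Lemmas 10 and 11, some vector solution has good parts containing at least $\rho\gamma n/2$ vertices. By Lemma 12, with probability at least $1-n2^{-n}$, Step 4 finds for every good part $C$ a set $I$ that differs from $S\cap C$ in at most $\rho|C|/100$ vertices. Every edge of $G[I]$ has an endpoint outside $S$. So Step 5 produces an independent candidate that differs from $S\cap C$ in at most $3\rho|C|/100$ vertices. By (8) with $j=0$, its size is at least $\rho|C|/2$.

*Cliques.* Take the largest candidate in each part. Their union has at least $\rho^2\gamma n/4$ vertices. By Lemma 6(b), it induces a subgraph of $G$ with maximum degree less than $\Lambda$. A greedy choice gives an independent set of size at least $\rho^2\gamma n/(4\Lambda)$.

*Bicliques.* Suppose first that at least $\gamma^3n^2$ row-column pairs lie in two different parts. A random split of the parts into two groups puts the row in the first group and the column in the second for a quarter of these pairs, in expectation. The method of conditional expectations finds a split that does at least as well. The rows $Y_1$ of the first group and the columns $Y_2$ of the second then number at least $\gamma^3n/2$ each. By Lemma 6(b), any $\lfloor\gamma^3n/(4\Lambda)\rfloor$ rows of $Y_1$ have at least $\gamma^3n/4$ common non-neighbors in $Y_2$.

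Otherwise, since $\alpha\le\gamma^3$, all but $O(\gamma^3N^2)$ row-column pairs lie within a part. Some part then contains all but $O(\gamma^3N)$ columns, and consequently all but $O(\gamma^3N)$ rows. This part must be good, as the good parts contain at least $\rho\gamma n/2$ vertices. The set $S$ has $\rho N$ vertices on each side, so one of the candidates has at least $\rho N/2$ vertices on each side. We return the candidate whose smaller side is largest.

In every case the output has size at least $\lfloor(\rho/\log N)^{c_0}N\rfloor$ for a suitable absolute constant $c_0$. □

## 5 Conclusion

We considered bicliques and cliques planted at a random location in a graph chosen by an adversary. We showed that one can always find a solution covering a $(\rho/\log N)^{O(1)}$ fraction of the vertices in polynomial time. The guarantee applies to Kronecker graphs, to preferential attachment graphs, and to any real network, provided the planting is independent of the background.

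The exponent $c_0$ given by our proof is large, and the algorithm is not practical. Under the planted clique conjecture, the exponent for cliques cannot be smaller than 2. A smaller one would let us find a clique of polynomial size in $G(N,1/2)$ with a planted clique of size $N^{1/2-\eta}$, for small $\eta$. We leave open whether the exponent 2 can be attained in every graph, and whether the logarithmic factors can be removed.
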